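# A RIGIDITY THEOREM FOR THE CONVERGENCE OF SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the compactness theorem for epi/hypo-convergence can be upgraded to a compact Hausdorff topology once saddle functions with the same closures are identified. Call a real functional *stable* if it converges along every sequence whose limit functions lie in a single closure class, the members of which differ at one point at most. On a product of separable metric spaces without isolated points, every stable functional on the continuous saddle functions is constant. If the spaces are also compact, every stable functional on the continuous functions that have a saddle point is a function of the saddle value. On the unit square, no compact Hausdorff space of closure classes whose convergence implies epi/hypo-convergence contains all the continuous Lagrangians $f(x)+yg(x)$. In contrast, for compact spaces a metric theory exists for the continuous functions that have a saddle point on every product of closed balls.

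**1. Introduction.** On a compact metric space, epi-convergence turns the lower semicontinuous functions into a compact metrizable space. Attouch and Wets [**2**] extended the compactness to bivariate functions, but their epi/hypo-limits are not unique. They attribute this to the closure operations that leave a saddle function essentially unchanged, and they suggest working with equivalence classes. For convex-concave functions that program has been carried out. We show that for general saddle functions it cannot be, even if epi/hypo-convergence is replaced by a stronger notion.

The last clause is the substance of the problem. The functions $\nu\sin\nu(x+y)$ epi/hypo-converge on $[0,1]^2$ to every function, so some strengthening is plainly needed. But a theory that remains compact must accept the sequences that leave it no choice, namely those whose limit functions all belong to one closure class. We say that these converge *sharply*. We keep only the sharply convergent sequences for which the members of the class differ at one point at most, as the two versions of $y^x$ do in [**2**, Example 4.7]. A real functional is *stable* if it converges along all such sequences.

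Our main result, Theorem 4.1, has the following consequences when $X$ and $Y$ are separable metric spaces without isolated points.

(a) Every stable functional on $C(X\times Y)$ is constant. Hence no nonzero distance makes these sequences Cauchy. Nor can any nontrivial regularization, of Yosida type or otherwise, turn them all into pointwise convergent sequences.

(b) If $X$ and $Y$ are also compact, the stable functionals on the continuous functions that have a saddle point are exactly the functionals $\varphi(\operatorname{val}F)$. Here $\operatorname{val}F$ is the saddle value and $\varphi\colon\bar R\to R$ is continuous. In this sense the convergence of saddle values in [**2**, Theorem 3.10] is the only result of its kind.

We review the limit functions and introduce the closure classes in §2. In §3 we show that a stable functional cannot detect the value of a certain saddle function at one point. In §4 we connect two given functions by a succession of such undetectable changes. Compact Hausdorff topologies are the subject of §5, where we find that on $[0,1]^2$ the Lagrangians of problems with one variable and one constraint already exclude them. Finally, §6 marks the limits of these results. A metric exists, for compact spaces, under a local minimax hypothesis that requires no convexity. Also, on the product of two Cantor sets, (a) becomes false if "one point at most" is replaced by "no point".

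The closure classes originate with Rockafellar [**12**]. Sharp convergence amounts to Cavazzuti's convergence [**6**] for both players, with equivalent limits. Topological aspects of epi/hypo-convergence are pursued in [**3**]. The closest positive results concern closed proper convex-concave functions. For these, Attouch, Azé and Wets [**1**, **5**] identify the extended epi/hypo-convergence of classes with the epi-convergence of convex functions, which is metrizable in finite dimensions [**4**], and they characterize it through Yosida approximates. The nonconvex quantitative theories that we know compare derived objects: sup-projections in Royset and Wets [**13**], and Rockafellians, sections of Lagrangians and dual functions in Deride and Royset [**7**].

The closest negative result is Floyd's theorem [**9**] that the algebra of regular open subsets of an interval has no Hausdorff topology compatible with monotone limits. The closure classes of $\{0,1\}$-valued functions of $x-y$ correspond to regular open subsets of the line, so his example is a forerunner of §5. Our device of accumulating infinitely many negligible perturbations is in the same spirit. His example, however, involves limits that are ambiguous along entire lines, and it yields neither (a) nor (b).

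**2. Closure classes. Sharp convergence.** Throughout, $X$ and $Y$ are nonempty separable metric spaces, $Z=X\times Y$ carries the maximum distance, and $C(Z)$ denotes the real-valued continuous functions. For $F\colon Z\to\bar R$, put

$$a(F;U,V)=\sup_{v\in V}\inf_{u\in U}F(u,v),\qquad b(F;U,V)=\inf_{u\in U}\sup_{v\in V}F(u,v).\tag{2.1}$$

Then $a\le b$, and both quantities increase when $U$ shrinks or $V$ grows. We need four of the limit functions associated in [**2**, §4] with a sequence $\{F_\nu\}$. With $U$ and $V$ ranging over the open neighborhoods of $x$ and $y$, they are

$$\begin{aligned}
l_e(x,y)&=\sup_U\inf_V\limsup_\nu a(F_\nu;U,V),& l_6(x,y)&=\sup_U\inf_V\liminf_\nu a(F_\nu;U,V),\\
l_h(x,y)&=\inf_V\sup_U\liminf_\nu b(F_\nu;U,V),& l_1(x,y)&=\inf_V\sup_U\limsup_\nu b(F_\nu;U,V).
\end{aligned}\tag{2.2}$$

The functions $l_e,l_6$ are l.s.c. in $x$, and $l_h,l_1$ are u.s.c. in $y$. All eight limit functions studied in [**2**] lie between $l_6$ and $l_1$.

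The sequence *epi/hypo-converges* to $F$ if $l_e\le F\le l_h$. We call the order interval $[l_e,l_h]$ its *limit set*. The same definitions apply to filtered families. Passing to a subsequence, or to a finer filter, can only raise $l_6$ and lower $l_1$. Every limit obtained in that way therefore lies in $[l_6,l_1]$.

If two sequences are interlaced, the new $l_6$ and $l_h$ are the minima of the old ones, and the new $l_e$ and $l_1$ are the maxima. This follows from the monotonicity in $U$ and $V$.

2.3 THEOREM [**2**, Theorems 6.1 and 3.10]. *Every sequence of functions $Z\to\bar R$ has an epi/hypo-convergent subsequence. If $F_\nu$ epi/hypo-converges to $F$, and saddle points $z_\nu$ of $F_\nu$ converge to $z$, then $z$ is a saddle point of $F$ and $F_\nu(z_\nu)\to F(z)$.*

Our verifications use the easy half of [**2**, Proposition 4.35].

2.4 LEMMA. (i) *Suppose $y_\nu\to y$, and $\liminf F_\nu(x_\nu,y_\nu)\ge\alpha$ for every sequence $x_\nu\to x$. Then $l_6(x,y)\ge\alpha$.*

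(ii) *Suppose $x_\nu\to x$, and $\limsup F_\nu(x_\nu,y_\nu)\le\alpha$ for every sequence $y_\nu\to y$. Then $l_1(x,y)\le\alpha$.*

PROOF. Let $\alpha'<\alpha$. Some neighborhood $U$ of $x$ satisfies $\inf_UF_\nu(\cdot,y_\nu)\ge\alpha'$ for all large $\nu$. Otherwise we could choose $x_\nu\to x$ with $F_\nu(x_\nu,y_\nu)<\alpha'$ infinitely often. Thus $\liminf a(F_\nu;U,V)\ge\alpha'$ for every $V$. This proves (i), and (ii) is symmetric. □

In particular, $l_6(z)=l_1(z)=F(z)$ if $F_\nu\to F$ uniformly near $z$ and $F$ is continuous at $z$.

Let $\operatorname{cl}_x$ denote l.s.c. regularization in $x$, and $\operatorname{cl}_y$ u.s.c. regularization in $y$. A *closure class*, or simply a *class*, is an interval $[E,H]$ of functions $Z\to\bar R$ such that

$$E=\operatorname{cl}_xH,\qquad H=\operatorname{cl}_yE.\tag{2.5}$$

Its members are exactly the functions $F$ with $\operatorname{cl}_xF=E$ and $\operatorname{cl}_yF=H$, so distinct classes are disjoint. For open $U$ and $V$, the numbers (2.1) are the same for all members. We may therefore speak of the convergence of classes. A function that is l.s.c. in $x$ and u.s.c. in $y$ forms a class by itself. A class is *simple* if $E$ and $H$ differ at one point at most.

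A sequence *converges sharply* to the class $[E,H]$ if

$$E\le l_6\quad\text{and}\quad l_1\le H.\tag{2.6}$$

Then $l_e=\operatorname{cl}_xl_e\le\operatorname{cl}_xH=E$, and similarly $l_h\ge H$. Hence $l_6=l_e=E$ and $l_h=l_1=H$, and every subsequence has exactly $[E,H]$ as its limit set.

If a function $F$ satisfies $F\le l_6$ and $l_1\le F$, then $F=l_6=l_1$ is automatically a class, to which the sequence converges sharply. This is the strong convergence (4.31) of [**2**].

The next proposition shows that the classes are precisely the minimal nonempty limit sets.

2.7 PROPOSITION. (i) *Every nonempty limit set contains a class, and contains each class that it meets.*

(ii) *Every class is the sharp limit of a sequence in $C(Z)$.*

PROOF. (i) Suppose $l_e\le l_h$, and put $H=\operatorname{cl}_yl_e$ and $E=\operatorname{cl}_xH$. By semicontinuity, $l_e\le E\le H\le l_h$. Applying $\operatorname{cl}_y$ gives $\operatorname{cl}_yE=H$. The second assertion holds because $l_e\le F\le l_h$ implies $l_e\le\operatorname{cl}_xF$ and $\operatorname{cl}_yF\le l_h$.

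(ii) For each $U$ in a countable base of $X$ and each rational $\alpha$, choose a countable dense subset of $\{y\mid E(\cdot,y)\ge\alpha\text{ on }\bar U\}$. This produces countably many closed sets $P_i=\bar U\times\{y\}$, with levels $\alpha_i$ such that $E\ge\alpha_i$ on $P_i$. Symmetrically, we obtain closed sets $Q_j=\{x\}\times\bar V$, with levels $\gamma_j$ such that $H\le\gamma_j$ on $Q_j$. If $P_i$ meets $Q_j$, then $\alpha_i\le\gamma_j$.

Let $N_\nu\ge0$ bound $|\alpha_i|$ and $|\gamma_j|$ for $i,j\le\nu$. Then

$$\max\big(\{-N_\nu\}\cup\{\alpha_i\mid i\le\nu,\ z\in P_i\}\big)\le\min\big(\{N_\nu\}\cup\{\gamma_j\mid j\le\nu,\ z\in Q_j\}\big).$$

The left side is u.s.c. in $z$ and the right side is l.s.c. By Hahn's insertion theorem for metric spaces [**11**], some $F_\nu\in C(Z)$ lies between them.

If $\alpha<E(x,y)$ is rational, some basic neighborhood $U$ of $x$ has $E(\cdot,y)\ge\alpha$ on $\bar U$. By density, $\liminf a(F_\nu;U,V)\ge\alpha$ for every neighborhood $V$ of $y$. Thus $l_6\ge E$, and symmetrically $l_1\le H$. □

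2.8 DEFINITION. Let $\mathcal K\subset C(Z)$. A functional $\Phi\colon\mathcal K\to R$ is *stable* if $\Phi(F_\nu)$ converges in $R$ whenever a sequence $F_\nu\in\mathcal K$ converges sharply to a simple class.

By interlacing, the limit depends only on the class $\mathfrak c$. We denote it by $\Phi[\mathfrak c]$. Constant sequences show that $\Phi[F]=\Phi(F)$ for $F\in\mathcal K$. No monotonicity, measurability or invariance is required of $\Phi$.

**3. Changing the value at one point.** Fix nonempty finite sets $A\subset X$ and $B\subset Y$. Write $\Gamma=A\times B$, $s=d(x,A)$ and $t=d(y,B)$. For continuous $c\colon Z\to[0,1]$ and $\varepsilon>0$, define

$$G^c_\varepsilon=\frac{s+\varepsilon c}{s+t+\varepsilon},\qquad G^c=\begin{cases}s/(s+t)&\text{off }\Gamma,\\ c&\text{on }\Gamma.\end{cases}\tag{3.1}$$

Off $\Gamma$, the function $G^c$ equals $1$ on the lines $X\times B$ and $0$ on the lines $A\times Y$. The values of $c$ decide which player prevails at each crossing.

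The functions $G^c_\varepsilon$ are continuous and take values in $[0,1]$. As $\varepsilon\downarrow0$ they converge to $G^c$ locally uniformly off $\Gamma$. Moreover,

$$G^c_\varepsilon\ge c\ \text{ on }X\times B,\qquad G^c_\varepsilon\le c\ \text{ on }A\times Y.\tag{3.2}$$

Let $z_0=(x_0,y_0)\in\Gamma$, and suppose neither $x_0$ nor $y_0$ is isolated. We shall put small obstacles on the two lines through $z_0$. Each obstacle disappears in the limit when its radius tends to $0$. Infinitely many of them, however, make the value at $z_0$ irrelevant.

Choose distinct points $\xi_k\in X\setminus A$ tending to $x_0$, and distinct points $\zeta_k\in Y\setminus B$ tending to $y_0$. Put $p_k=(\xi_k,y_0)$ and $q_k=(x_0,\zeta_k)$. Choose positive $r_k\to0$ so that all the closed balls of radius $r_k$ about $p_k$ and $q_k$ are pairwise disjoint and miss $\Gamma$. Every point other than $z_0$ has a neighborhood that meets only finitely many of these balls.

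Let $\beta_{p,r}(z)=\max(0,1-d(z,p)/r)$. For a finite, possibly empty, or infinite sequence $\rho=(\rho_k)$ with $0<\rho_k\le r_k$, set

$$T_\rho G=G+\sum_k\big[\beta_{q_k,\rho_k}(1-G)-\beta_{p_k,\rho_k}G\big].\tag{3.3}$$

This operation preserves the range $[0,1]$. It forces the value $0$ at $p_k$ and the value $1$ at $q_k$ for each index $k$ that occurs. For finite $\rho$ it preserves continuity. We write $\rho|\nu=(\rho_1,\dots,\rho_\nu)$.

3.4 LEMMA. *Let $\varepsilon_\nu>0$ tend to $0$.*

(i) *If $\rho$ is finite, then $T_\rho G^c_{\varepsilon_\nu}$ converges sharply to the function $T_\rho G^c$.*

(ii) *If $\rho$ has length $K$, $0<\sigma_\nu\le r_{K+1}$ and $\sigma_\nu\to0$, then $T_{(\rho,\sigma_\nu)}G^c_{\varepsilon_\nu}$ also converges sharply to $T_\rho G^c$.*

(iii) *If $\rho$ is infinite, then $T_{\rho|\nu}G^c_{\varepsilon_\nu}$ converges sharply to the simple class $[E,H]$ given by*

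$$E=H=T_\rho G^c\ \text{ off }z_0,\qquad E(z_0)=0,\qquad H(z_0)=1.$$

*This class depends on $c$ only through its values on $\Gamma\setminus\{z_0\}$.*

PROOF. (i) Off $\Gamma$ the convergence is locally uniform and the limit is continuous. Near a point $z\in\Gamma$ all the bumps vanish. Hence (3.2) and Lemma 2.4, applied with constant sequences, give $l_6(z)\ge c(z)\ge l_1(z)$.

(ii) Near any point other than $p_{K+1}$ and $q_{K+1}$, the sequence eventually coincides with the one in (i). At $p_{K+1}$ the proposed limit equals $1$, so we only need $l_6(p_{K+1})\ge1$.

Take $y_\nu=\zeta_{k(\nu)}$, where $k(\nu)\to\infty$ so slowly that $d(y_\nu,y_0)\ge\sigma_\nu$ for large $\nu$. The bump at $p_{K+1}$ then vanishes on $X\times\{y_\nu\}$, and all other bumps vanish near $p_{K+1}$. For every $x_\nu\to\xi_{K+1}$, the values of our sequence at $(x_\nu,y_\nu)$ are therefore eventually those of $G^c_{\varepsilon_\nu}$, and they tend to $1$. Lemma 2.4(i) applies. The point $q_{K+1}$ is symmetric.

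(iii) Put $W=T_\rho G^c$. Near any point other than $z_0$, the sequence eventually coincides with one of the type considered in (i). Hence $l_6=l_1=W$ off $z_0$. Since all values lie in $[0,1]$, (2.6) holds.

It remains to check (2.5). On the open set $Z\setminus\{z_0\}$ it holds because $W=l_6=l_1$ is l.s.c. in $x$ and u.s.c. in $y$ there. At $z_0$, the identities $W(p_k)=0$ and $W(q_k)=1$ give $\operatorname{cl}_xH(z_0)=0$ and $\operatorname{cl}_yE(z_0)=1$. □

3.5 PROPOSITION. *Let $\Phi$ be stable on the continuous functions $Z\to[0,1]$. Suppose neither coordinate of $z_0\in\Gamma$ is isolated, and $c=c'$ on $\Gamma\setminus\{z_0\}$. Then $\Phi[G^c]=\Phi[G^{c'}]$.*

PROOF. By Lemma 3.4(i), $\Phi[T_\rho G^c]$ is defined for every finite $\rho$. We claim that

$$\lim_{\sigma\downarrow0}\Phi[T_{(\rho,\sigma)}G^c]=\Phi[T_\rho G^c].\tag{3.6}$$

Given $\sigma_\nu\to0$, use Lemma 3.4(i) to choose $\varepsilon_\nu<1/\nu$ with

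$$\big|\Phi(T_{(\rho,\sigma_\nu)}G^c_{\varepsilon_\nu})-\Phi[T_{(\rho,\sigma_\nu)}G^c]\big|<1/\nu.$$

By Lemma 3.4(ii) the first term tends to $\Phi[T_\rho G^c]$, which proves (3.6).

The same choice of $\varepsilon_\nu$, with $\rho|\nu$ in place of $(\rho,\sigma_\nu)$ and part (iii) in place of part (ii), shows that for infinite $\rho$

$$\lim_\nu\Phi[T_{\rho|\nu}G^c]=\Phi[\mathfrak c_\rho].\tag{3.7}$$

Here $\mathfrak c_\rho$ is the class in Lemma 3.4(iii), which is the same for $c$ and $c'$.

Fix $\theta>0$. By (3.6) we can choose $\rho_1,\rho_2,\dots$ successively so that

$$\big|\Phi[T_{\rho|k}G^c]-\Phi[T_{\rho|(k-1)}G^c]\big|<2^{-k}\theta,$$

and so that the same inequality holds for $c'$. Summing and using (3.7), we find that $\Phi[G^c]$ and $\Phi[G^{c'}]$ are both within $\theta$ of $\Phi[\mathfrak c_\rho]$. They thus differ by at most $2\theta$, and $\theta$ is arbitrary. □

**4. The rigidity theorem.** We now let the grid $\Gamma$ become dense.

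4.1 THEOREM. *Suppose $X$ and $Y$ are separable metric spaces. Let $L\le M$ be functions in $C(Z)$ that agree at every point having an isolated coordinate. Let $\Phi$ be stable on a set that contains every continuous $F$ with $L\le F\le M$. Then $\Phi$ takes the same value at all these functions.*

PROOF. It suffices to show that $\Phi(L)=\Phi(M)$, since $M$ can then be replaced by any such $F$.

*Step* 1. For $G\colon Z\to[0,1]$ put $\Theta G=L+(M-L)G$. We claim that $\Theta$ commutes with $\operatorname{cl}_x$, $\operatorname{cl}_y$, $l_6$ and $l_1$. Fix $z$ and $\theta>0$. On some neighborhood of $z$, and for every $G$, the function $\Theta G$ is within $\theta$ of

$$L(z)+(M(z)-L(z))\,G.$$

Each of the four operations is local, is nonexpansive for the uniform distance, and commutes with nondecreasing affine maps of the values. The claim follows.

Consequently $\Theta$ preserves sharp convergence to simple classes. The functional $\Psi=\Phi\circ\Theta$ is thus stable on the continuous functions $Z\to[0,1]$, and $\Psi[G^c]=\Phi[\Theta G^c]$.

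*Step* 2. Fix $A$ and $B$. Changing $c$ at one point of $\Gamma$ does not change $\Psi[G^c]$. If neither coordinate of the point is isolated, this is Proposition 3.5. Otherwise $L=M$ at that point, and $\Theta G^c$ itself is unchanged. Every map $\Gamma\to\{0,1\}$ extends to a continuous map $Z\to[0,1]$, so finitely many changes give $\Psi[G^0]=\Psi[G^1]$.

*Step* 3. Let $A_\nu$ and $B_\nu$ be increasing finite sets whose unions are dense in $X$ and $Y$, with distance functions $s_\nu$ and $t_\nu$. By Step 2 we can choose $\varepsilon_\nu>0$ so that

$$F^0_\nu=\frac{s_\nu}{s_\nu+t_\nu+\varepsilon_\nu},\qquad F^1_\nu=\frac{s_\nu+\varepsilon_\nu}{s_\nu+t_\nu+\varepsilon_\nu}$$

satisfy $|\Psi(F^0_\nu)-\Psi(F^1_\nu)|<1/\nu$.

The function $F^0_\nu$ is nonnegative and vanishes on $A_\nu\times Y$, and every $x\in X$ is a limit of points $x_\nu\in A_\nu$. By Lemma 2.4(ii), $F^0_\nu$ converges sharply to $0$. Likewise $F^1_\nu\le1$, with equality on $X\times B_\nu$, so $F^1_\nu$ converges sharply to $1$. Hence $\Psi(0)=\Psi(1)$, that is, $\Phi(L)=\Phi(M)$. □

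For compact $X$ and $Y$ the condition on isolated coordinates cannot be relaxed. Suppose $x_0$ is isolated. Then $l_6(x_0,\cdot)$ and $l_e(x_0,\cdot)$ are the lower and upper hypo-limits of the sections $F_\nu(x_0,\cdot)$. Sharp convergence thus implies their hypo-convergence. The functionals

$$F\mapsto\arctan\max_y\,[F(x_0,y)-h(y)],\qquad h\in C(Y),$$

are therefore stable, and they determine $F(x_0,\cdot)$. Isolated points of $Y$ are symmetric. So, for compact spaces, a stable functional on $C(Z)$ can distinguish two functions if and only if they differ at a point with an isolated coordinate.

4.2 COROLLARY. *Suppose $X$ and $Y$ are separable metric spaces without isolated points.*

(i) *Every stable functional on $C(Z)$ is constant. The same holds on any uniformly dense subset of $C(Z)$, or of an open ball for the uniform distance.*

(ii) *A pseudometric on $C(Z)$ vanishes identically if every sequence that converges sharply to a simple class is Cauchy.*

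(iii) *Let $\mathcal R$ assign a function $\mathcal RF\colon Z\to\bar R$ to each $F\in C(Z)$. If $\mathcal RF_\nu$ converges pointwise for every such sequence, then $\mathcal RF$ does not depend on $F$.*

(iv) *A real function $\varphi$ on the set of all classes is constant if $\varphi(F_\nu)\to\varphi(\mathfrak c)$ whenever $F_\nu\in C(Z)$ converges sharply to $\mathfrak c$.*

PROOF. Let $\mathcal B$ be $C(Z)$ or an open ball. If $F,F'\in\mathcal B$, every continuous function between $\min(F,F')$ and $\max(F,F')$ belongs to $\mathcal B$. By Theorem 4.1, stable functionals on $\mathcal B$ are constant.

Now let $\Phi$ be stable on a dense subset $\mathcal K$ of $\mathcal B$. Uniform convergence to a continuous function is sharp, so $\Phi[F]$ is defined for all $F\in\mathcal B$. Given $F_\nu\in\mathcal B$, choose $F'_\nu\in\mathcal K$ with

$$\sup|F'_\nu-F_\nu|<1/\nu,\qquad|\Phi(F'_\nu)-\Phi[F_\nu]|<1/\nu.$$

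The two sequences have the same limit functions. Thus $F\mapsto\Phi[F]$ is stable on $\mathcal B$, and (i) follows.

For (ii), apply (i) to the distance from a fixed function. For (iii), apply it to $F\mapsto\arctan\mathcal RF(z)$. For (iv), combine it with Proposition 2.7(ii). □

Part (i) applies, for instance, to the polynomials on $[0,1]^2$. One might object that the theory of [**2**] is intended for functions with saddle points. The next theorem answers this objection.

4.3 THEOREM. *Suppose $X$ and $Y$ are compact metric spaces without isolated points, and let $\mathcal S$ be the set of $F\in C(Z)$ that have a saddle point. A functional $\Phi\colon\mathcal S\to R$ is stable if and only if $\Phi(F)=\varphi(\operatorname{val}F)$ for some continuous $\varphi\colon\bar R\to R$.*

PROOF. Let $\Phi$ be stable, and let $F$ have a saddle point $(\bar x,\bar y)$ with value $\alpha$. Every continuous $F'$ between $\min(F,\alpha)$ and $\max(F,\alpha)$ satisfies

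$$F'(\bar x,\cdot)\le\alpha\le F'(\cdot,\bar y),$$

and hence belongs to $\mathcal S$. Theorem 4.1 gives $\Phi(F)=\Phi(\alpha)=:\varphi(\alpha)$. Constants $\alpha_\nu$ that converge in $\bar R$ converge sharply. Therefore $\varphi$ is continuous and has finite limits at $\pm\infty$.

Conversely, let $F_\nu\in\mathcal S$ converge sharply to $[E,H]$. Every subsequence has a further subsequence with convergent saddle points. By Theorem 2.3, the saddle values along it tend to $\inf_x\sup_yE$. Hence $\operatorname{val}F_\nu$ converges in $\bar R$. □

**5. Compact Hausdorff topologies.** By a *compact model* we mean a set $\mathcal T$ of classes with a compact Hausdorff topology, such that every filtered family converging in $\mathcal T$ epi/hypo-converges to its limit class. The set $\mathcal T$ need not contain all classes, and its convergence may be strictly stronger than epi/hypo-convergence.

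5.1 LEMMA. *Consider a sequence in a compact model $\mathcal T$, and suppose no class other than $\mathfrak c$ is contained in $[l_6,l_1]$. Then $\mathfrak c\in\mathcal T$, and the sequence converges to $\mathfrak c$ in $\mathcal T$. In particular, this holds if the sequence converges sharply to $\mathfrak c$.*

PROOF. Each cluster point is the limit along a finer filter, so it is a class contained in $[l_6,l_1]$. In a compact space every sequence has a cluster point, and it converges if that point is unique. □

5.2 THEOREM. *Suppose $X$ and $Y$ are compact metric spaces. There is a compact model containing $C(Z)$ if and only if $X$ or $Y$ is finite.*

PROOF. If $Y$ is finite, the classes are the functions that are l.s.c. in $x$, and epi/hypo-convergence is epi-convergence of each section $F(\cdot,y)$. On the l.s.c. functions $X\to\bar R$, epi-convergence is induced by a compact Hausdorff topology [**8**]. A finite power of that space is a compact model. The case of finite $X$ is symmetric.

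If both spaces are infinite, choose nonisolated points $x_0$ and $y_0$, and take $A=\{x_0\}$, $B=\{y_0\}$. Suppose $\mathcal T$ is a compact model containing $C(Z)$. By Lemmas 3.4(i) and 5.1, $G^0$ and $G^1$ are distinct points of $\mathcal T$. By Lemma 5.1, each continuous $\varphi\colon\mathcal T\to R$ restricts to a stable functional $\Phi$, with $\Phi[\mathfrak c]=\varphi(\mathfrak c)$. Proposition 3.5 gives $\varphi(G^0)=\varphi(G^1)$ for every such $\varphi$, contrary to Urysohn's lemma. □

Convexity in one variable does not remove the obstruction.

5.3 THEOREM. *Let $X=Y=[0,1]$. No compact model contains all the Lagrangians $f(x)+yg(x)$ with $f$ and $g$ continuous.*

PROOF. Suppose $\mathcal T$ is such a model. Let $c\in\{0,1\}$, and let $m=(m_k)$ be a sequence of positive numbers of length $K$, where $0\le K\le\infty$. Define

$$\Lambda^c_m(x,y)=\begin{cases}\min(1-ky,\ m_ky)&\text{if }x=1/k\text{ for a positive integer }k\le K,\\ 1-y/x&\text{for all other }x>0,\\ -\infty&\text{if }x=0<y,\\ c&\text{if }x=y=0.\end{cases}$$

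*Step* 1. *For finite $m$, the function $\Lambda^c_m$ is a class and belongs to $\mathcal T$.* Let $\tau_0(x)=\max(0,1-\nu x)$, and let $\tau_k(x)=\max(0,1-\nu|x-1/k|)$ for $1\le k\le K$. For large $\nu$ these functions have disjoint supports. Consider the Lagrangians

$$F_\nu=\Big(1-\sum_{k=1}^K\tau_k\Big)\Big(1-\frac y{x+1/\nu}\Big)+\sum_{k=1}^K\tau_km_ky-(1-c)\tau_0.$$

They converge locally uniformly to $1-y/x$ away from $x=0$ and the points $x=1/k$, $k\le K$.

Near $(1/k,y)$, the function $F_\nu$ is a convex combination of $m_ky$ and a function converging uniformly to $1-y/x$. Lemma 2.4(i) gives $l_6\ge\Lambda^c_m$ at that point. Lemma 2.4(ii), applied once with $x_\nu=1/k$ and once with $x_\nu=1/k-1/\nu$, gives $l_1\le\Lambda^c_m$ there.

Finally, $F_\nu(0,y)=c-\nu y$, and $F_\nu(x,0)\ge c$ near $x=0$. Hence $l_1(0,y)=-\infty$ for $y>0$, and $l_1(0,0)\le c\le l_6(0,0)$. Thus $F_\nu$ converges sharply to $\Lambda^c_m$, and Lemma 5.1 applies.

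*Step* 2. *For finite $m$ and $\mu_\nu\to\infty$, the functions $\Lambda^c_{(m,\mu_\nu)}$ converge to $\Lambda^c_m$ in $\mathcal T$.* They lie below $\Lambda^c_m$, which is u.s.c. in $y$, so $l_1\le\Lambda^c_m$. They agree with $\Lambda^c_m$ except where $x=1/(K+1)$ and $y<1/\mu_\nu$.

At the point $(1/(K+1),0)$, where $\Lambda^c_m$ is continuous, apply Lemma 2.4(i) with $y_\nu=1/\mu_\nu$. At every other point apply it with $y_\nu=y$, using lower semicontinuity in $x$. This gives $l_6\ge\Lambda^c_m$, so the convergence is sharp.

*Step* 3. *For infinite $m$, and for both values of $c$, the functions $\Lambda^c_{m|\nu}$ converge to $\Lambda^0_m$ in $\mathcal T$.* Near a point with $x>0$ the sequence is eventually constant, and its terms equal $-\infty$ where $x=0<y$. Thus $l_6=l_1=\Lambda^0_m$ off the origin. The terms are nonnegative on the line $y=0$, so $l_6(0,0)\ge0$.

Let $[E,H]$ be a class contained in $[l_6,l_1]$. Since $H(1/k,0)=0$ for every $k$, we have

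$$0\le E(0,0)=\operatorname{cl}_xH(0,0)\le0.$$

Since $E(0,y)=-\infty$ for $y>0$, we also have $H(0,0)=\operatorname{cl}_yE(0,0)=0$. So $E=H=\Lambda^0_m$, and Lemma 5.1 applies.

*Step* 4. Let $\varphi\colon\mathcal T\to R$ be continuous, and let $\theta>0$. By Step 2, choose $m_1,m_2,\dots$ successively so that appending $m_k$ changes $\varphi$ by less than $2^{-k}\theta$, for both values of $c$. By Step 3, the numbers $\varphi(\Lambda^0_\varnothing)$ and $\varphi(\Lambda^1_\varnothing)$ are both within $\theta$ of $\varphi(\Lambda^0_m)$. Hence no continuous function separates the distinct points $\Lambda^0_\varnothing$ and $\Lambda^1_\varnothing$ of $\mathcal T$, a contradiction. □

**6. Limits of the rigidity theorem.** The obstacles of §3 destroy the minimax equality on small rectangles. When that equality is available, the passage to classes succeeds without any convexity.

Let $\mathcal M$ be the set of $F\in C(Z)$ whose restriction to every product of two closed balls has a saddle point. For compact spaces it contains all continuous functions $f(x)+g(y)$. If $X$ and $Y$ are compact convex subsets of normed spaces, it also contains the continuous functions that are quasiconvex in $x$ and quasiconcave in $y$, by Sion's theorem [**14**].

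6.1 THEOREM. *Suppose $X$ and $Y$ are compact metric spaces. There is a totally bounded metric $\delta$ on $\mathcal M$ whose Cauchy sequences are exactly the epi/hypo-convergent sequences in $\mathcal M$. The limit set of such a sequence contains exactly one class. Two such sequences have the same class if and only if $\delta(F_\nu,F'_\nu)\to0$.*

PROOF. Fix dense sequences $\{x_i\}$ in $X$ and $\{y_j\}$ in $Y$. For given $i,j$, write $U(r)$ and $U[r]$ for the open and closed balls about $x_i$, and $V(r)$ and $V[r]$ for those about $y_j$. Let $w^{ij}_F(r,r')$ be the saddle value of $F$ on $U[r]\times V[r']$. It is nonincreasing in $r$ and nondecreasing in $r'$, hence Lebesgue measurable. Put

$$\delta(F,F')=\sum_{i,j}2^{-i-j}\int_0^1\!\!\int_0^1\big|\arctan w^{ij}_F-\arctan w^{ij}_{F'}\big|\,dr\,dr'.$$

This is a metric, because $w^{ij}_F(r,r')\to F(x_i,y_j)$ as $r,r'\to0$.

*Step* 1. *Convergent sequences are Cauchy.* Let $F$ be an epi/hypo-limit of $F_\nu\in\mathcal M$, let $U\subset X$ be open, and let $Q\subset Y$ be compact. Suppose $\alpha>a(F;U,Q)$. For each $y\in Q$ there is $x\in U$ with $l_e(x,y)<\alpha$. Hence $y$ has a neighborhood $V$ with $\limsup a(F_\nu;U,V)<\alpha$. Taking a finite subcover gives

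$$\limsup a(F_\nu;U,Q)\le a(F;U,Q).$$

Symmetrically, $b(F;P,V)\le\liminf b(F_\nu;P,V)$ for compact $P$ and open $V$.

Fix $i,j$, and let $\overline w$ and $\underline w$ be the upper and lower limits of $w^{ij}_{F_\nu}$. For $0<\theta<r$ we obtain

$$\overline w(r,r')\le a\big(F;U(r),V[r']\big)\le b\big(F;U[r-\theta],V(r'+\theta)\big)\le\underline w(r-\theta,r'+\theta).\tag{6.2}$$

On each line $r+r'=\text{const}$, the function $\underline w$ is monotone, and so is continuous outside a countable set. By (6.2) and Fubini's theorem, $\overline w=\underline w$ almost everywhere. Dominated convergence shows that $\{F_\nu\}$ is Cauchy. Total boundedness now follows from Theorem 2.3.

*Step* 2. *The class is determined by $\delta$.* Let $\{F_\nu\}$ and $\{F'_\nu\}$ be convergent, with $\delta(F_\nu,F'_\nu)\to0$. Let $[E,H]$ and $[E',H']$ be classes in their respective limit sets, as provided by Proposition 2.7(i). For each $i,j$, the four functions $\underline w,\overline w,\underline w',\overline w'$ agree almost everywhere on $(0,1)^2$.

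Fix $(x,y)$ and neighborhoods $U$ of $x$ and $V$ of $y$. Choose $0<\theta<1/4$ and $i,j$ such that

$$x\in U(\theta),\quad U(4\theta)\subset U,\qquad y\in V(\theta),\quad V(4\theta)\subset V.$$

By (6.2),

$$\inf_UE(\cdot,y)\le a\big(E;U(4\theta),V[\theta]\big)\le\underline w(3\theta,2\theta),$$

$$\overline w'(2\theta,3\theta)\le b\big(H';U[\theta],V(4\theta)\big)\le\sup_VH'(x,\cdot).$$

Comparison with a point of $(2\theta,3\theta)^2$ at which the four functions agree gives $\underline w(3\theta,2\theta)\le\overline w'(2\theta,3\theta)$. Shrinking $U$ and $V$, we get $E\le H'$, and therefore $E\le\operatorname{cl}_xH'=E'$. By symmetry the two classes coincide. The case $F'_\nu=F_\nu$ proves that the class is unique.

Conversely, if two sequences have the same class, their interlacing converges. Step 1 then gives $\delta(F_\nu,F'_\nu)\to0$.

*Step* 3. *Cauchy sequences converge.* By Step 2, all convergent subsequences of a Cauchy sequence have the same class $[E,H]$. Suppose that $l_e(x,y)>\alpha>E(x,y)$ for the whole sequence. Then there are a neighborhood $U$ of $x$ and indices $\nu_1<\nu_2<\cdots$ such that

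$$a\big(F_{\nu_k};U,\{v\mid d(v,y)<1/k\}\big)>\alpha.$$

This subsequence has $l_6(x,y)\ge\alpha$, so none of its subsequences converges to $E$. That contradicts Theorem 2.3. Hence $l_e\le E$, and symmetrically $H\le l_h$. □

We end by showing that the one ambiguous point allowed in Definition 2.8 cannot, in general, be dispensed with.

6.3 EXAMPLE. Let $X=Y=\{0,1\}^N$. We construct real functionals that separate the points of $C(Z)$ and converge along every sequence that converges sharply to a *single function*. They come from the game of Gale and Stewart [**10**], in which the players reveal their digits alternately.

For binary words $\xi,\zeta$ of equal length, with cylinders $[\xi]$ and $[\zeta]$, consider the recursion

$$u(\xi,\zeta)=\min_{i\in\{0,1\}}\max_{j\in\{0,1\}}u(\xi i,\zeta j).\tag{6.4}$$

If $F$ depends on finitely many digits, define $u_F$ by (6.4), starting from $u_F=F$ on cylinders where $F$ is constant. The map $F\mapsto u_F$ is nonexpansive for the uniform distance, so it extends to $C(Z)$. Either player may fix all his digits in advance, and therefore

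$$a(F;[\xi],[\zeta])\le u_F(\xi,\zeta)\le b(F;[\xi],[\zeta]).\tag{6.5}$$

In particular, $u_F$ determines $F$.

Suppose $F_\nu\in C(Z)$ and $l_6=l_1=F$. Let $u$ and $u'$ be pointwise limits, in $\bar R$, of two subsequences of $\{u_{F_\nu}\}$. Both satisfy (6.4). By (2.2) and (6.5), both $u(x|k,y|k)$ and $u'(x|k,y|k)$ tend to $F(x,y)$ as $k\to\infty$, for every $(x,y)$.

Suppose $u(\xi,\zeta)<u'(\xi,\zeta)$. Choose $i$ attaining the minimum in (6.4) for $u$, and then $j$ maximizing $u'(\xi i,\zeta j)$. Then

$$u(\xi i,\zeta j)\le u(\xi,\zeta)<u'(\xi,\zeta)\le u'(\xi i,\zeta j).$$

Iterating produces a point $(x,y)$ along whose initial words the gap persists, which is impossible. By symmetry $u=u'$, and so $u_{F_\nu}$ converges pointwise. The functionals $F\mapsto\arctan u_F(\xi,\zeta)$ have the required properties. By Corollary 4.2, none of them is stable.

## REFERENCES

1. H. Attouch, D. Azé and R. Wets, *On continuity properties of the partial Legendre-Fenchel transform: convergence of sequences of augmented Lagrangian functions, Moreau-Yosida approximates and subdifferential operators*, Fermat Days 85: Mathematics for Optimization (J.-B. Hiriart-Urruty, ed.), North-Holland, Amsterdam, 1986.

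2. H. Attouch and R. Wets, *A convergence theory for saddle functions*, Trans. Amer. Math. Soc. **280** (1983), 1–41.

3. H. Attouch and R. Wets, *A convergence for bivariate functions aimed at the convergence of saddle values*, Mathematical Theories of Optimization, Lecture Notes in Math., vol. 979, Springer, Berlin, 1983.

4. H. Attouch and R. Wets, *Isometries for the Legendre-Fenchel transform*, Trans. Amer. Math. Soc. **296** (1986), 33–60.

5. D. Azé, H. Attouch and R. Wets, *Convergence of convex-concave saddle functions: applications to convex programming and mechanics*, Ann. Inst. H. Poincaré Anal. Non Linéaire **5** (1988), 537–572.

6. E. Cavazzuti, *Γ-convergenza multipla, convergenza di punti di sella e di max-min*, Boll. Un. Mat. Ital. B (6) **1** (1982), 251–274.

7. J. Deride and J. O. Royset, *Approximations of Rockafellians, Lagrangians, and dual functions*, arXiv:2404.18097, 2024.

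8. S. Dolecki, G. Salinetti and R. Wets, *Convergence of functions: equi-semicontinuity*, Trans. Amer. Math. Soc. **276** (1983), 409–429.

9. E. E. Floyd, *Boolean algebras with pathological order topologies*, Pacific J. Math. **5** (1955), 687–689.

10. D. Gale and F. M. Stewart, *Infinite games with perfect information*, Contributions to the Theory of Games, vol. II, Princeton Univ. Press, Princeton, 1953, pp. 245–266.

11. H. Hahn, *Über halbstetige und unstetige Funktionen*, Sitzungsber. Akad. Wiss. Wien Abt. IIa **126** (1917), 91–110.

12. R. T. Rockafellar, *Minimax theorems and conjugate saddle functions*, Math. Scand. **14** (1964), 151–173.

13. J. O. Royset and R. Wets, *Lopsided convergence: an extension and its quantification*, Math. Program. **177** (2019), 395–423.

14. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
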